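# Spatially adaptive density estimation via speed-limited diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a nonlinear diffusion density estimator that needs neither a pilot estimate nor a selected bandwidth. Like a kernel estimator with a nonnegative kernel, it conserves mass, preserves order and is nonexpansive in $L^1$. Unlike a linear estimator, it attains the rates of wavelet thresholding, up to logarithmic factors, for bounded densities of Besov smoothness $0<s<2$ and integrability index $p\ge1$ on the torus. The upper bounds extend to second-order smoothness and to every symmetric Markov semigroup on a probability space with a polynomial bound on its kernel. On $\mathbb R^d$ we prove an $L^1$ oracle inequality for all densities. The oracle may split the density into components and give each its own bandwidth from an exponentially wide range.

## 1. Introduction

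A density estimate is often used as a probability model in its own right, so its structure matters as well as its error. Smoothing the data with a Markov kernel gives very good structure. The estimate is a probability density. Adding mass to the data never lowers it anywhere. Moving one of $N$ observations changes it by at most $2/N$ in $L^1$. Botev, Grotowski and Kroese [3] developed this approach by taking the kernel to be the transition density of a diffusion.

A fixed linear diffusion has three weaknesses. First, it must be stopped at a well-chosen time. Second, it does not adapt to spatially varying smoothness, and on many Besov classes every linear estimator misses the minimax rate by a power of $N$ [15]. Third, a reflecting boundary leaves a bias of lower order than in the interior [8].

The usual remedies give up the structure. Variable bandwidths [1] and the adaptive estimator of [3] feed a pilot estimate back into the kernel. Wavelet thresholding [7, 15] and local bandwidth selection [16, 17] attain nearly optimal rates, but do not in general produce densities. None of these methods is designed to preserve order or to be nonexpansive. Total variation smoothing [11, 19] does combine these properties with spatial adaptivity, but its optimality theory concerns one derivative. The paper [3] closes by suggesting that nonlinear diffusion should give adaptive smoothing with no pilot.

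We show that a suitable nonlinear diffusion achieves minimax spatial adaptivity up to two derivatives, while keeping all the properties in the first paragraph. The idea is to limit the speed of the diffusion: at each scale the estimate may change by no more than the sampling noise at that scale. The evolution then stops by itself, at different times in different places. It is nonlocal and runs in discrete time, and it is not one of the equations proposed in [3]. The main results are as follows.

1. For bounded densities on a probability space, one estimator satisfies an oracle inequality in every $L^r$, $1\le r<\infty$. The constants do not depend on the space or on the diffusion (Theorem 2).
2. On the torus, for smoothness $s\le2$ and index $p\ge1$, this estimator has exactly the minimax rate in the sparse zones and loses a power of $\log N$ elsewhere. A version tuned to the class has exactly the minimax rate in the dense zone (Theorem 3).
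3. On the torus, its sup-norm error inside a ball has the optimal rate for the Hölder exponent $s\le2$ on that ball, however rough the bounded density is elsewhere (Theorem 4).
4. On $\mathbb R^d$, for every density, it satisfies an $L^1$ oracle inequality with a separate bandwidth for each component of the density (Theorem 5).

To our knowledge, no order-preserving and mass-conserving estimator was known to reach the nonlinear minimax rates beyond one derivative. The rates themselves, and noise thresholds of the size we use, come from [15–17]. Those works also cover smoothness above two, which we do not. On general spaces, the adaptive theory of [7] assumes volume regularity and Gaussian and Hölder bounds on the heat kernel. We need only a bound on its supremum. Minimax estimation under stability constraints is studied for other problems in [5].

Our basic step solves an obstacle problem. It is related to the $L^1$ theory of Brezis and Strauss [4] and to the divisible sandpile [18]. Obstacle problems have recently replaced the Calderón–Zygmund decomposition in proofs of weak-type inequalities [2, 6], and our step plays a similar role. The link between order preservation, conservation and $L^1$ contraction is due to Crandall and Tartar [9].

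Section 2 fixes the setting and Section 3 defines the estimator. Sections 4–6 give the risk bounds. The longer proofs are in the appendices.

## 2. Background

Let $X_1,\dots,X_N$, $N\ge6$, be independent with density $f$ on a $\sigma$-finite measure space $(\mathscr X,\mu)$. Densities, integrals and norms refer to $\mu$. Write $\Delta$ for the empirical measure and put
$$\varepsilon=\frac{\log N}{N}.$$

Let $\kappa(x,y;t)\ge0$ be a measurable symmetric kernel that integrates to one in each variable and satisfies the Chapman–Kolmogorov equation. Let $P_t$ be the associated operator on functions and measures. The linear diffusion estimator is
$$P_t\Delta(x)=\frac1N\sum_{i=1}^N\kappa(x,X_i;t).$$
We assume that
$$K(t):=\sup_{x,y}\kappa(x,y;t/2)<\infty .$$
Then $\kappa(x,y;t')\le K(t)$ for all $t'\ge t/2$. We consider two cases and attach a constant $m$ to each.

* **Case F.** The measure $\mu$ is a probability measure, and $m=1$.
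* **Case G.** The space is $\mathbb R^d$ with Lebesgue measure, $\kappa$ is the Gaussian kernel with covariance $tI$, and $m=0$. Here $K(t)=(\pi t)^{-d/2}$.

A *schedule* consists of times $t_0>\dots>t_J>0$, bounds $K_j=2^jK_0\ge K(t_j)$, and speed limits $\sigma_j>0$. It does not depend on the observations. The *default limits* are
$$\sigma_j^2=512\,K_j\,\varepsilon. \tag{1}$$
In Case F we always choose $J$ so that $1/2<K_J\varepsilon\le1$. The default limits then satisfy $16<\sigma_J<23$.

We write
$$Y_j=P_{t_j}\Delta,\qquad a_j=P_{t_j}f,\qquad B_j=|a_j-f|$$
for the linear estimator at time $t_j$, its mean and its absolute bias. The Laplacian is denoted by $\nabla^2$.

## 3. The speed-limited diffusion estimator

Fix $P=P_t$ and $\sigma>0$. We want a step that replaces $g$ by $Pg$ when the change is small, and caps the change otherwise. Simply clipping $Pg-g$ would not conserve mass. We therefore let $g$ exchange mass with an auxiliary mobile density $u$.

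For $a,b\ge0$ define
$$\lambda(a)=\sigma\sqrt{a+m},\qquad \Pi(a,b)=\operatorname{sign}(a-b)\min\{|a-b|,\lambda(a\vee b)\},$$
$$G(a,b)=a-\Pi(a,b),\qquad D(a,b)=\bigl(|a-b|-\lambda(a\vee b)\bigr)_+ .$$
The map $(a,b)\mapsto(G(a,b),G(b,a))$ swaps $a$ and $b$ when they are close. Otherwise it transfers the largest permitted amount from the larger to the smaller.

Let $\mathcal C$ be the set of nonnegative, bounded, integrable functions. For $g\in\mathcal C$, set $u_0=0$ and $u_{n+1}=G(Pu_n,g)$. The lemma below shows that $u_n$ increases to a limit $u$. We define the step $T$ by
$$u=G(Pu,g),\qquad Tg=G(g,Pu)=g-u+Pu. \tag{2}$$

**Lemma 1.** *The sequence $u_n$ increases to a solution $u\in\mathcal C$ of (2), with $u\le\|g\|_\infty$. For $g,g',w\in\mathcal C$:*

1. *$0\le Tg\le\|g\|_\infty$ and $\int Tg=\int g$. If $g\le g'$, then $Tg\le Tg'$.*
2. *$\|Tg-Tg'\|_1\le\|g-g'\|_1$.*
3. *$|Tg-g|\le\lambda(\|g\|_\infty)$.*
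4. *$\|Tg-(g-w+Pw)\|_1\le2\,\|\Pi(g,Pw)-(w-Pw)\|_1$. In particular,*
$$\|Tg-Pg\|_1\le2\int D(g,Pg). \tag{3}$$

*Proof.* The function $a\mapsto\Pi(a,b)$ is continuous. Its slope is $0$ or $1$, except where $\lambda(a)<a-b$. There the slope is $\lambda(a)/(2(a+m))<1/2$. Since $\Pi$ is antisymmetric, $G$ is nondecreasing in both arguments. Also, $G(a,b)$ lies between $a$ and $b$, and $G(a,b)+G(b,a)=a+b$. Changing one argument at a time gives
$$|G(a,b)-G(a',b')|+|G(b,a)-G(b',a')|\le|a-a'|+|b-b'|. \tag{4}$$

By induction, $u_n$ is nondecreasing in $n$, integrable, and bounded by $\|g\|_\infty$. On the set $A=\{u_{n+1}>g\}$ we have $u_{n+1}=Pu_n-\lambda(Pu_n)>0$. This forces $Pu_n>\sigma^2$, and hence $\lambda(Pu_n)>\sigma^2$. Therefore
$$\int u_n\le\int u_{n+1}\le\|g\|_1+\int u_n-\sigma^2\mu(A).$$
It follows that $\mu(A)\le\|g\|_1/\sigma^2$ and $\int u_{n+1}\le\|g\|_1(1+\|g\|_\infty/\sigma^2)$. By monotone convergence, the limit $u$ belongs to $\mathcal C$ and solves (2). Each $u_n$ is monotone in $g$, so parts 1 and 3 follow.

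Let $u'$ be the limit associated with $g'$. Integrating (4) gives
$$\|Tg-Tg'\|_1+\|u-u'\|_1\le\|g-g'\|_1+\|Pu-Pu'\|_1 .$$
The last term is at most $\|u-u'\|_1$, which proves part 2.

For part 4, put $\rho=\Pi(g,Pw)-(w-Pw)$. Then $G(Pw,g)=w+\rho$ and $G(g,Pw)=g-w+Pw-\rho$. By (4),
$$\|Tg-G(g,Pw)\|_1+\|u-w-\rho\|_1\le\|Pu-Pw\|_1\le\|u-w\|_1 .$$
Thus $\|Tg-G(g,Pw)\|_1\le\|\rho\|_1$, and the claim follows. Taking $w=g$ gives (3). ∎

Inequality (3) is the key property. The step departs from linear diffusion only by the amount by which linear diffusion would exceed the limit. This excess depends on $g-Pg$, a second-order quantity, so a steep but straight stretch of $g$ costs nothing.

Write $T_j,\lambda_j,\Pi_j,D_j$ for the objects above with $P=P_{t_{j-1}-t_j}$ and $\sigma=\sigma_j$.

**Algorithm 1.**

1. Set $g_J=P_{t_J}\Delta$.
2. For $j=J,\dots,1$, set $g_{j-1}=T_jg_j$.
3. Output $\hat f=g_0$.

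For a fixed schedule, let $S\nu$ be the output when $\Delta$ is replaced by a finite positive measure $\nu$.

**Theorem 1.** *In Cases F and G, for any fixed schedule:*

1. *$\hat f$ is a probability density.*
2. *If $\nu\le\nu'$, then $S\nu\le S\nu'$.*
3. *$\|S\nu-S\nu'\|_1\le|\nu-\nu'|(\mathscr X)$. Thus altering $l$ observations changes $\hat f$ by at most $2l/N$ in $L^1$, and*
$$\mathbb P\bigl(\bigl|\|\hat f-f\|_1-\mathbb E\|\hat f-f\|_1\bigr|>z\bigr)\le2e^{-Nz^2/2},\qquad z>0.$$
4. *In Case F, $S\mu=1$, and $\int\psi(g_{j-1})\le\int\psi(g_j)$ for every continuous convex $\psi$ on $[0,\infty)$.*

*Proof.* Parts 1–3 follow from Lemma 1 and the bounded differences inequality, as for kernel estimators [14]. Inequality (3) gives $T1=1$. The values $Tg$ and $u$ lie between $g$ and $Pu$ and have the same sum, so $\psi(Tg)+\psi(u)\le\psi(g)+\psi(Pu)$. Integrate, and use $\int\psi(Pu)\le\int\psi(u)$. ∎

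Part 4 extends the monotonicity of Csiszár divergences noted in [3] for linear diffusions. The next result compares $\hat f$ with the linear estimators at all times at once.

**Proposition 1.** *For every sample and every $0\le k\le J$,*
$$\|g_k-Y_k\|_1\le2\sum_{j>k}\int D_j(Y_j,Y_{j-1}),\qquad \|\hat f-g_k\|_\infty\le\sqrt{\|Y_J\|_\infty+m}\,\sum_{j=1}^k\sigma_j .$$

*Proof.* We have $\|g_{j-1}-Y_{j-1}\|_1\le\|T_jg_j-T_jY_j\|_1+\|T_jY_j-Y_{j-1}\|_1$. Apply part 2 of Lemma 1 and (3), and sum over $j>k$. The second bound follows from parts 1 and 3. ∎

**Remark 1.** A step uses only linear smoothing and pointwise operations. The functions $G(g,Pu_n)$ increase to $Tg$, and their mass is $\int g-\int(u_{n+1}-u_n)$. Their $L^1$ error is therefore exactly $\|u_{n+1}-u_n\|_1$, which gives a stopping test. These errors decrease and sum to $\|u\|_1$. In Case F the $n$th error is thus at most $\|g\|_\infty/(n+1)$.

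## 4. Risk analysis

The square root in $\lambda$ matches the size of the sampling noise, so the estimator needs no bound on $f$. The following lemma makes this precise.

**Lemma 2.**

1. *Let $Y$ be a sum of independent variables with values in $[0,b]$, and let $a=\mathbb EY$. Then $\mathbb P(|\sqrt Y-\sqrt a|>\sqrt{bz})\le2e^{-z}$ for $z>0$.*
2. *If $|\sqrt y-\sqrt a|\le\sigma/8$ and $|\sqrt{y'}-\sqrt{a'}|\le\sigma/8$, then*
$$|y-y'|-\lambda(y\vee y')\le3|a-a'|-\sigma\sqrt m/2 .$$
3. *In Case F, the following event has probability at least $1-N^{-2}$:*
$$\mathcal A=\bigl\{\|\sqrt{Y_j}-\sqrt{a_j}\|_\infty\le\sqrt{8K_j\varepsilon}\ \text{ for all }0\le j\le J\bigr\}.$$

The proof is in Appendix A. We measure the bias at scale $j$ only where it exceeds the noise:
$$I_j=\int(B_j-\sigma_j/12)_+ .$$

**Theorem 2.** *Consider Case F with the default limits, and suppose that $\|f\|_\infty\le M$. On the event $\mathcal A$, for all $0\le k\le J$,*
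$$\int\bigl(|\hat f-f|-15\sqrt M\,\sigma_k\bigr)_+\le13\sum_{j\ge k}I_j . \tag{5}$$
*On the same event, for all $1\le r<\infty$,*
$$\|\hat f-f\|_r^r\le C\min_k\Bigl\{\sigma_k^r+\sum_{j\ge k}\sigma_j^{r-1}I_j\Bigr\}, \tag{6}$$
*where $C$ depends only on $r$ and $M$.*

The proof is in Appendix B. To obtain rates, suppose that for some real $d>0$,
$$K(t)\le C_0t^{-d/2},\qquad 0<t\le1. \tag{7}$$
The *default schedule* has $t_j=4^{-j/d}$, $K_j=C_02^j$ and the limits (1). It depends only on $N$ and the diffusion.

For $0<s\le2$ and $1\le p\le\infty$, let $\mathcal F(s,p)$ be the class of densities with
$$\|f\|_\infty\le M,\qquad\|P_tf-f\|_p\le Lt^{s/2}\quad(0<t\le1).$$
For Brownian motion on the torus $\mathbb T^d$ and $s<2$, this is the heat-semigroup description of a ball in $B^s_{p,\infty}$. Put $r^*=p(2s+d)/d$, $s'=s-d/p$ and
$$\alpha=\begin{cases}s/(2s+d),&r<r^*,\\ (s'+d/r)/(2s'+d),&r>r^*,\ s'>0,\\ sp/(dr),&r>r^*,\ s'\le0.\end{cases}$$
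The first case is the *dense zone* and the other two are the *sparse zones* [16].

**Theorem 3.** *Consider Case F under (7). Let $0<s\le2$, $1\le p\le\infty$, $1\le r<\infty$ and $r\ne r^*$. The following hold for large $N$, with constants independent of $N$.*

1. *With the default schedule,*
$$\sup_{\mathcal F(s,p)}\mathbb E\|\hat f-f\|_r\le C\varepsilon^\alpha .$$
*At $r=r^*<\infty$ the bound is $C\varepsilon^{s/(2s+d)}(\log N)^{1/r}$. If $s'>0$, the sup-norm risk is at most $C\varepsilon^{s'/(2s'+d)}$.*
2. *If $r<r^*$, there is a schedule depending on $(s,p,r)$ for which*
$$\sup_{\mathcal F(s,p)}\mathbb E\|\hat f-f\|_r\le CN^{-\alpha}.$$
3. *For Brownian motion on $\mathbb T^d$, $L>0$ and $M\ge2$, every estimator has maximal risk at least $cN^{-\alpha}$ if $r<r^*$, and at least $c\varepsilon^\alpha$ if $r>r^*$.*

*For $r=2$, the squares of the bounds in parts 1 and 2 also bound the mean integrated squared error (MISE), up to a constant.*

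The proof is in Appendix C. Part 3 uses standard constructions and is included for completeness.

Two consequences stand out. First, on the torus with $s\le2$, $p\ge1$ and $r\ne r^*$, requiring all the properties in Theorem 1 does not change the minimax rate. Second, a single estimator with these properties attains all the rates at once, up to logarithms, without knowing $s,p,r,L$ or $M$.

### 4.1. Special cases

1. *Densities with corners.* On the circle, a density whose derivative has bounded variation lies in $\mathcal F(2,1)$ for suitable $L$ and $M$. Here $r^*=5$. The default estimator has MISE $O(\varepsilon^{4/5})$ and the tuned one has MISE $O(N^{-4/5})$. Over such classes, linear estimators cannot improve on $N^{-3/4}$ [15]. This includes every linear diffusion or Lévy smoother with nonrandom coefficients.

2. *Boundaries.* Take reflecting Brownian motion on a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, with normalized Lebesgue measure. Then (7) holds [10]. For $f\in C^2(\overline\Omega)$ and $|\phi|\le1$, Green's formula gives
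$$\int_\Omega(P_tf-f)\phi\,dx=\frac12\int_0^t\Bigl(\int_\Omega\nabla^2f\,P_\tau\phi\,dx-\int_{\partial\Omega}\partial_nf\,P_\tau\phi\,dS\Bigr)d\tau .$$
Hence $\|P_tf-f\|_1\le Lt$ for some $L$. For $d\le3$ we have $r^*>2$, so the MISE is $O(\varepsilon^{4/(d+4)})$, with no boundary kernel and no condition on $\partial_nf$. On an interval, the linear reflection estimator has optimal MISE of order $N^{-3/4}$ when $f'$ is nonzero at an endpoint [8].

3. *Other generators.* The diffusions of [3] on an interval, with nonrandom coefficients bounded above and away from zero, satisfy (7) with $d=1$. Here $\mu$ is the stationary law. The isotropic stable process of index $\beta$ on $\mathbb T^n$ satisfies (7) with $d=2n/\beta$. Brownian motion on a compact manifold is also covered.

## 5. Local adaptivity

The mobile density can carry mass over long distances. One might therefore fear that a singularity of $f$ spoils the estimate elsewhere. The next theorem rules this out.

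Let $U(R)$ be the ball of radius $R\le1/4$ about a given point of $\mathbb T^d$. For $s\le1$, call $f$ *$(s,L)$-Hölder* on $U(R)$ if $|f(x)-f(y)|\le L|x-y|^s$ there. For $1<s\le2$, require instead that $|\nabla f(x)-\nabla f(y)|\le L|x-y|^{s-1}$ there.

**Theorem 4.** *Consider Brownian motion on $\mathbb T^d$ with the default schedule. Suppose that $\|f\|_\infty\le M$ and that $f$ is $(s,L)$-Hölder on $U(R)$, where $0<s\le2$. For $N\ge N_0$, on the event $\mathcal A$,*
$$\operatorname*{ess\,sup}_{U(R/2)}|\hat f-f|\le C\varepsilon^{s/(2s+d)} .$$
*The constants $C$ and $N_0$ depend only on $d,C_0,s,L,M$ and $R$.*

This is the classical minimax rate in sup norm. The event $\mathcal A$ does not depend on the ball, so the bound holds simultaneously on balls with different smoothness. The proof is in Appendix D.

## 6. Heavy tails and multiple scales

We now turn to Case G and assume nothing about $f$. Take any $t_0>0$ and $J\le N$. Put $t_j=4^{-j/d}t_0$ and $K_j=K(t_j)$, and use the default limits.

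**Theorem 5.** *In this setting, let $f$ be any density on $\mathbb R^d$. For every finite or countable decomposition $f=\sum_if_i$ with $f_i\ge0$, and all times $\tau_i\in[t_J,t_0]$,*
$$\mathbb E\|\hat f-f\|_1\le C\sum_i\Bigl\{\|P_{\tau_i}f_i-f_i\|_1+\int\min\Bigl(f_i,\sqrt{\varepsilon\,\tau_i^{-d/2}f}\Bigr)\Bigr\}+\frac{16}N, \tag{8}$$
*where $C$ depends only on $d$.*

With one component, the braces contain the usual $L^1$ bias and variation bound for the Gaussian kernel estimator [13], at sample size $N/\log N$. The selectors in [14] compete with a single bandwidth without this logarithm. In (8), however, each component has its own bandwidth, and the estimator knows neither the components nor their number. Widening $[t_J,t_0]$ only improves the bound, so the endpoints need no tuning.

**Corollary 1.** *Take $J=N$ and $t_0=2^{N/d}$.*

1. *For every density $f$, $\mathbb E\|\hat f-f\|_1\to0$.*
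2. *Let $\gamma>0$, and let $\varphi_1,\dots,\varphi_n$ be $C^2$ densities satisfying*
$$\varphi_i+(1+|x|)|\nabla\varphi_i|+(1+|x|)^2|\nabla^2\varphi_i|\le L(1+|x|)^{-d-\gamma}.$$
*Let $f$ be any mixture of the densities $\varsigma_i^{-d}\varphi_i((x-x_i)/\varsigma_i)$, where $|\log_2\varsigma_i|\le N/(4d)$. Then*
$$\mathbb E\|\hat f-f\|_1\le C(d,\gamma,L)\,n\,\varepsilon^{2/(d+4)} .$$

Both proofs are in Appendix E. The second bound allows arbitrarily heavy polynomial tails, including those with $\int\sqrt f=\infty$. It is uniform in the weights and locations, and in the scales over the stated range. In particular, the bound does not deteriorate when modes are moved apart, as they are in the bimodality test of [12] used in [3].

## 7. Conclusions and future research

Limiting the speed of a diffusion replaces both the pilot estimate and the choice of bandwidth. For the isotropic classes of smoothness at most two considered here, it gives minimax spatial adaptivity up to logarithms. It also keeps the positivity, conservation, order and stability properties of a Markov smoother.

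Several questions remain. The constant in (1) is conservative and we report no simulations, so practical calibration is still needed. We have not determined the least price of adaptation in the dense zone for estimators satisfying Theorem 1. Anisotropic classes and Besov classes with $p<1$ are not treated.

## Appendix A: Proof of Lemma 2

*Part 1.* For all real $\theta$ we have $\mathbb Ee^{\theta Y/b}\le\exp\{(a/b)(e^\theta-1)\}$. Chernoff's method bounds the upper tail at $y\ge a$, and the lower tail at $y\le a$, by
$$\exp\{-(y\log(y/a)-y+a)/b\}.$$
The inequality $\log x\le x-1$ at $x=\sqrt{a/y}$ gives $y\log(y/a)-y+a\ge(\sqrt y-\sqrt a)^2$. This proves part 1.

*Part 2.* Assume that $y\ge y'$. If $\sqrt y<\sigma/2$, then $y-y'\le y\le\sigma\sqrt y/2$. Otherwise $\sqrt a\ge\frac34\sqrt y$, and
$$y-y'\le2\sqrt y\,\bigl(|\sqrt a-\sqrt{a'}|+\sigma/4\bigr)\le\tfrac83|a-a'|+\sigma\sqrt y/2 .$$
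In both cases $y-y'\le3|a-a'|+\lambda(y)/2$. Now use $\lambda(y)\ge\sigma\sqrt m$.

*Part 3.* Put $Q=P_{t_j/2}$, $b=K_j/N$ and $W=(\sqrt{Q\Delta}-\sqrt{Qf})^2/b$. Part 1 gives $\mathbb Ee^{W(x)/2}\le3$ for each $x$. The function $(\sqrt y-\sqrt a)^2$ is jointly convex, so Jensen's inequality gives
$$\exp\Bigl\{\frac{(\sqrt{Y_j}-\sqrt{a_j})^2}{2b}\Bigr\}\le e^{QW/2}\le Qe^{W/2}\le K_j\int e^{W/2}.$$
By Markov's inequality, the $j$th condition in $\mathcal A$ fails with probability at most $3K_jN^{-4}$. The sum over $j$ is at most $6K_JN^{-4}\le N^{-2}$. ∎

## Appendix B: Proof of Theorem 2

Since $\mu$ is a probability measure, $M\ge1$. On $\mathcal A$ we have $\sqrt{Y_j}\le\sqrt M+\sqrt8$, so $\|Y_j\|_\infty+1\le16M$. For any limits with $\sigma_j\ge\sqrt2\,\sigma_{j-1}$, Lemma 1 and Proposition 1 then give
$$0\le g_k\le16M,\qquad\|\hat f-g_k\|_\infty\le14\sqrt M\,\sigma_k . \tag{9}$$

With the default limits, $\sqrt{8K_j\varepsilon}=\sigma_j/8$. Part 2 of Lemma 2 gives
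$$\int D_j(Y_j,Y_{j-1})\le\int(3B_j+3B_{j-1}-\sigma_j/2)_+\le3(I_j+I_{j-1}).$$
By Proposition 1, $\|g_k-Y_k\|_1\le12\sum_{j\ge k}I_j$. Moreover,
$$|Y_k-f|\le\frac{\sigma_k}8(2\sqrt M+\sqrt8)+B_k\le\sqrt M\,\sigma_k+(B_k-\sigma_k/12)_+ . \tag{10}$$
These two bounds and (9) prove (5).

To obtain (6), apply the following lemma with $e=|\hat f-f|$, $A=16M$ and $\eta_j=13I_j$. It is the usual summation over levels from Marcinkiewicz interpolation.

**Lemma 3.** *Let $\mu$ be a probability measure and let $\sqrt2\le\sigma_j/\sigma_{j-1}\le2$. Suppose that $0\le e\le A\sigma_J$, that $\eta_j\ge0$, and that $\int(e-A\sigma_i)_+\le\sum_{j\ge i}\eta_j$ for all $i$. Then, for all $k$ and $1\le r<\infty$,*
$$\int e^r\le C(A,r)\Bigl\{\sigma_k^r+\sum_{j\ge k}\sigma_j^{r-1}\eta_j\Bigr\}.$$

*Proof.* For $r=1$, take $i=k$. Let $r>1$. At a point where $e>2A\sigma_k$, take the largest $i$ with $e>2A\sigma_i$. Then $i<J$, $e\le4A\sigma_i$ and $e\le2(e-A\sigma_i)$. Hence, everywhere,
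$$e^r\le(2A\sigma_k)^r+2\sum_{i\ge k}(4A\sigma_i)^{r-1}(e-A\sigma_i)_+ .$$
Integrate, exchange the sums, and use $\sum_{i\le j}\sigma_i^{r-1}\le C\sigma_j^{r-1}$. ∎

## Appendix C: Proof of Theorem 3

We always have $\|\hat f\|_\infty\le K_J\le N$, and hence $\|\hat f\|_2^2\le N$. The complement of $\mathcal A$ therefore contributes $O(1/N)$ to each risk and to the MISE. In the upper bounds for finite $r$ we may assume that $p\le r$, since $\mathcal F(s,p)\subset\mathcal F(s,r)$ for $p>r$.

*Part 1.* We have $\sigma_j^2\asymp2^j\varepsilon$ and $\|B_j\|_p\le L2^{-js/d}$. Since $(x-c)_+\le c^{1-p}x^p$ for $x\ge0$ and $c>0$,
$$\sigma_j^{r-1}I_j\le C\sigma_j^{r-p}2^{-jsp/d}\asymp\varepsilon^{(r-p)/2}\,2^{j(r-r^*)/2}. \tag{11}$$
In (6), choose $k$ with $2^k\asymp\varepsilon^{-d/(2s+d)}$. Both $\sigma_k^r$ and the bound (11) at $j=k$ have order $\varepsilon^{rs/(2s+d)}$.

If $r<r^*$, the bounds (11) decrease geometrically, and the claim follows. If $r=r^*$, there are $O(\log N)$ bounds of the same order. If $r>r^*$, they increase geometrically. The last one, at $j=J$, has order $\varepsilon^{sp/d}$, which settles the case $s'\le0$.

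Suppose that $s'>0$. By Jensen's inequality and (7),
$$\|P_{2\tau}f-P_\tau f\|_\infty\le K(\tau)^{1/p}\|P_\tau f-f\|_p\le C\tau^{s'/2}.$$
Summing over $\tau=t_j/2,t_j/4,\dots$ gives $\|B_j\|_\infty\le C2^{-js'/d}$. Hence $I_j=0$ for $j\ge j_1$, where $2^{j_1}\asymp\varepsilon^{-d/(2s'+d)}$. At $j=j_1$, the bound (11) has order $\varepsilon^{(s'r+d)/(2s'+d)}$, as required. Inequality (5) with $k=j_1$ gives the sup-norm bound.

*Part 2.* Choose $\eta\in(0,1]$ with $(1+\eta)(r-p)<2sp/d$, and set
$$t_j=4^{-j/d}N^{-2/(2s+d)},\qquad K_j=C_0t_j^{-d/2},\qquad\sigma_j^2=2^{\eta j}K_j/N .$$
Then $\sigma_0\asymp t_0^{s/2}=N^{-\alpha}$, and $\sigma_J\ge1$ for large $N$.

Put $F_j=\int(|Y_j-f|-\sigma_j/2)_+$. Since $\lambda_j\ge\sigma_j$, we have $\int D_j(Y_j,Y_{j-1})\le F_j+F_{j-1}$. On $\mathcal A$, Proposition 1 and (9) give
$$\int\bigl(|\hat f-f|-15\sqrt M\sigma_k\bigr)_+\le5\sum_{j\ge k}F_j$$
for all $k$. Lemma 3 with $k=0$ yields $\|\hat f-f\|_r^r\le C\{\sigma_0^r+\sum_j\sigma_j^{r-1}F_j\}$ on $\mathcal A$.

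For $q\ge2$, Rosenthal's inequality and $K_j\le N$ give $\mathbb E|Y_j(x)-a_j(x)|^q\le C(K_j/N)^{q/2}$. Therefore
$$\mathbb EF_j\le(4/\sigma_j)^{p-1}\|B_j\|_p^p+C(4/\sigma_j)^{q-1}(K_j/N)^{q/2},$$
and
$$\sigma_j^{r-1}\mathbb EF_j\le C\sigma_0^r\Bigl\{2^{j[(1+\eta)(r-p)/2-sp/d]}+2^{j[(1+\eta)r-\eta q]/2}\Bigr\}.$$
Both series converge when $q>(1+\eta)r/\eta$. This proves part 2.

*Part 3.* Tile the torus with $n=w^{-d}$ cubes of side $w$. Fix a nonzero smooth function, supported inside the unit cube, with mean zero and absolute value at most one. Let $\psi_Q$ be its copy on the cube $Q$, with the same height. For a set $Z$ of $l\le n/4$ cubes and $a\le1/2$, put $f_Z=1+a\sum_{Q\in Z}\psi_Q$. Then
$$\|P_tf_Z-f_Z\|_p\le Ca(l/n)^{1/p}\min(1,t/w^2).$$
Thus $f_Z\in\mathcal F(s,p)$ if $a(l/n)^{1/p}w^{-s}$ is small enough.

By [20, Lemma 4.10], there are at least $\exp\{cl\log(n/l)\}$ such sets whose pairwise symmetric differences exceed $l/2$. The Kullback–Leibler divergence of each sample law from the uniform one is at most $Na^2l/n$. Fano's inequality gives a maximal risk of at least $ca(l/n)^{1/r}$, provided that $l\log(n/l)\to\infty$ and $Na^2/n\le c\log(n/l)$.

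For a small constant $c_1$, the following choices meet these conditions and give the three stated rates.

* If $r<r^*$, take $l=\lfloor n/4\rfloor$, $w\asymp N^{-1/(2s+d)}$ and $a=c_1w^s$.
* If $r>r^*$ and $s'>0$, take $l=1$, $w\asymp\varepsilon^{1/(2s'+d)}$ and $a=c_1w^{s'}$.
* If $r>r^*$ and $s'\le0$, take $l=\lceil nw^{sp}\rceil$, $w\asymp\varepsilon^{1/d}$ and $a=c_1$. ∎

## Appendix D: Proof of Theorem 4

We work on $\mathcal A$. Inequalities between functions hold almost everywhere. Put $H=16M$ and $c=1/112$.

*A margin below the speed limit.* A Brownian increment over time $t$ exceeds $R/4$ with probability at most $Ct$. Taylor's formula and the symmetry of the increment therefore give $|P_tf-f|\le Ct^{s/2}$ on $U(3R/4)$ for $t\le1$.

Let $k$ be the smallest index with $t_k^{s/2}\le\gamma\sigma_k$, where $\gamma$ is a small constant. For large $N$ this index exists, with $\sigma_k\asymp\varepsilon^{s/(2s+d)}$ and $t_k\asymp\varepsilon^{2/(2s+d)}$. If $\gamma$ is small enough, then $B_j\le\sigma_j/24$ on $U(3R/4)$ for all $j\ge k$. For $j>k$, part 2 of Lemma 2 gives
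$$|Y_j-Y_{j-1}|-\lambda_j(Y_j\vee Y_{j-1})\le-\sigma_j/4\quad\text{on }U(3R/4).$$
The Lipschitz constant of $\lambda_j$ is at most $\sigma_j/2<12$. Hence, on this ball and for $a,b\ge0$,
$$D_j(a,b)=0\quad\text{whenever }|a-Y_j|\le2c\sigma_j\text{ and }|b-Y_{j-1}|\le2c\sigma_j . \tag{12}$$

*Shrinking balls.* Put $\ell_j=C_1\sqrt{t_j}\,(\sigma_j^{-1/2}+\sqrt{\log N})$, where $C_1$ is a large constant depending on $d$ and $M$. Define $R_J=3R/4$ and $R_{j-1}=R_j-3\ell_j$. Since $s\le2$, we have $t_k/\sigma_k\le\gamma$, and so
$$\sum_{j>k}\ell_j\le CC_1\bigl(\sqrt\gamma+\sqrt{t_k\log N}\bigr).$$
Thus $R_k\ge R/2$ for small $\gamma$ and large $N$. We prove by downward induction that
$$|g_j-Y_j|\le2(J-j)N^{-2}\quad\text{on }U(R_j),\qquad k\le j\le J. \tag{13}$$

The case $j=J$ is trivial. Assume (13) for some $j>k$. Let $P=P_{t_{j-1}-t_j}$, let $u$ be the solution of (2) for $g_j$, and put $v=g_j-u$. The functions $g_j$, $Y_j$ and $u$ take values in $[0,H]$.

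For large $C_1$, a $P$-increment exceeds $\ell_j$ with probability at most $N^{-2}/H$. Hence
$$|Pg_j-Y_{j-1}|\le(2(J-j)+1)N^{-2}\quad\text{on }U(R_j-\ell_j). \tag{14}$$
For large $N$ the right side is at most $c\sigma_j$.

By (2), $|v|=D_j(g_j,Pu)$. By (4), $D_j(a,b)=|a-G(b,a)|$ is 1-Lipschitz in $b$. Since $Pu=Pg_j-Pv$, relations (12)–(14) give
$$|v|\le(P|v|-c\sigma_j)_+\quad\text{on }U(R_j-\ell_j). \tag{15}$$

*A barrier.* Choose a smooth $\phi$ with values in $[0,H]$ that vanishes on $U(R_j-2\ell_j)$, equals $H$ off $U(R_j-\ell_j)$, and satisfies $|\nabla^2\phi|\le CH\ell_j^{-2}$. For large $C_1$,
$$|P\phi-\phi|\le CHt_j\ell_j^{-2}\le c\sigma_j/2 .$$
Suppose that $z=\operatorname{ess\,sup}(|v|-\phi)$ is positive. Every point with $|v|>\phi$ lies in $U(R_j-\ell_j)$. At such a point, (15) gives
$$|v|\le P\phi+z-c\sigma_j\le\phi+z-c\sigma_j/2 .$$
This contradicts the definition of $z$.

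Thus $v=0$ on $U(R_j-2\ell_j)$, and $|Pv|\le N^{-2}$ on $U(R_{j-1})$. Since $g_{j-1}=Pg_j+v-Pv$, inequality (14) gives (13) for $j-1$.

Finally, (9), (10) and (13) give $|\hat f-f|\le15\sqrt M\sigma_k+2JN^{-2}$ on $U(R/2)$. ∎

## Appendix E: Proofs of Theorem 5 and Corollary 1

*Reduction to smooth components.* Let $\mathcal R$ denote the sum over $i$ in (8). Let $k(i)$ be the smallest index with $t_{k(i)}\le\tau_i$. Then $\sigma_{k(i)}^2\le C\varepsilon\tau_i^{-d/2}$. Put
$$h_k=\sum_{i:k(i)=k}P_{\tau_i}f_i,\qquad h=\sum_{k=0}^Jh_k,$$
$$\beta_k=\tfrac12t_k\|\nabla^2h_k\|_1,\qquad V_k=\int\min(h_k,\sigma_k\sqrt h).$$
Each $h_k$ is bounded, $\|h-f\|_1\le\mathcal R$, and
$$\|P_th_k-h_k\|_1\le(t/t_k)\beta_k,\qquad t>0. \tag{16}$$

The multiplier $|\xi|^2/(e^{|\xi|^2/2}-1)$ is a Schwartz function, so it is the Fourier transform of an integrable function. By scaling, $\tau\|\nabla^2P_\tau g\|_1\le C\|P_\tau g-g\|_1$ for all $g\in L^1$. Hence $\sum_k\beta_k\le C\mathcal R$.

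On $\{h\le2f\}$ we have
$$\sum_k\min(h_k,\sigma_k\sqrt h)\le\sum_i\Bigl\{|P_{\tau_i}f_i-f_i|+\sqrt2\min(f_i,\sigma_{k(i)}\sqrt f)\Bigr\}.$$
On $\{h>2f\}$ the left side is at most $h\le2|h-f|$. Hence $\sum_kV_k\le C\mathcal R$.

Couple samples from $f$ and $h$ so that each pair of observations differs with probability $\|f-h\|_1/2$. Part 3 of Theorem 1 gives
$$\mathbb E_f\|\hat f-f\|_1\le\mathbb E_h\|\hat f-h\|_1+2\|f-h\|_1 .$$
It remains to prove that
$$\mathbb E_h\|\hat f-h\|_1\le C\sum_k(\beta_k+V_k)+16/N. \tag{17}$$

*A comparison path.* Sample from $h$, giving each observation a label $k$ so that the pair has density $h_k(x)$. Let $\Delta_k$ be the part of $\Delta$ with label $k$. Put
$$\psi_k=h_k\mathbf 1\{h_k>\sigma_k\sqrt h\},$$
so that $\|h_k-\psi_k\|_1\le V_k$.

With $a=P_{t_k}h_k$, the variance of $P_{t_k}\Delta_k$ is at most $K_ka/N$. Therefore $\mathbb E|P_{t_k}\Delta_k-a|\le2\min(a,\sigma_k\sqrt a)$. This minimum is 1-Lipschitz in $a$, so (16) gives
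$$\mathbb E\|P_{t_k}\Delta_k-\psi_k\|_1\le3(\beta_k+V_k). \tag{18}$$

We compare $g_j$ with a path on which component $k$ diffuses linearly until time $t_k$, and is then replaced by $\psi_k$ and frozen. Define
$$w_j=\sum_{k<j}P_{t_j}\Delta_k,\qquad w_j'=\sum_{k<j}P_{t_{j-1}}\Delta_k,\qquad z_j=\sum_{k\ge j}\psi_k,$$
$$\rho_j=\Pi_j(w_j+z_j,w_j')-(w_j-w_j').$$
Part 4 of Lemma 1 gives $\|T_j(w_j+z_j)-(w_j'+z_j)\|_1\le2\|\rho_j\|_1$. We also have
$$(w_j'+z_j)-(w_{j-1}+z_{j-1})=P_{t_{j-1}}\Delta_{j-1}-\psi_{j-1},$$
together with $g_J-(w_J+z_J)=P_{t_J}\Delta_J-\psi_J$ and $w_0=0$. Since each $T_j$ is nonexpansive,
$$\|\hat f-z_0\|_1\le\sum_{k=0}^J\|P_{t_k}\Delta_k-\psi_k\|_1+2\sum_{j=1}^J\|\rho_j\|_1 . \tag{19}$$

*The defects.* The function $\Pi_j(a,b)$ is nondecreasing in $a$ and lies in $[-\lambda_j(b),\lambda_j(a)]$. Therefore
$$|\rho_j|\le D_j(w_j,w_j')+\sigma_j\Bigl(\sqrt{w_j+z_j}+\sqrt{w_j'}\Bigr)\mathbf 1\{z_j>0\}. \tag{20}$$
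Write $a=\mathbb Ew_j$, $a'=\mathbb Ew_j'$, $h^-=\sum_{k<j}h_k$ and $e_j=|a-h^-|+|a'-h^-|$. By (16),
$$\sum_j\|e_j\|_1\le2\sum_k\beta_k\sum_{j>k}t_{j-1}/t_k\le C\sum_k\beta_k . \tag{21}$$

Fix a point $x$. Let $\mathcal B$ be the event that $|\sqrt{w_j}-\sqrt a|$ or $|\sqrt{w_j'}-\sqrt{a'}|$ exceeds $\sigma_j/8$ at $x$. Off $\mathcal B$, part 2 of Lemma 2 gives $D_j(w_j,w_j')\le3e_j$.

The summands of $w_j$ and $w_j'$ lie in $[0,b]$ with $b=K_j/N$. Replacing one labelled observation by an independent copy changes each square root by at most $\sqrt b$. Moreover, $\sigma_j/8-\sqrt b\ge\sqrt{2b\log N}$. By part 1 of Lemma 2, the conditional probability of $\mathcal B$ given any one labelled observation is at most $4N^{-2}$.

Applying this to each summand gives $\mathbb E[(w_j+w_j')\mathbf 1_{\mathcal B}]\le4N^{-2}(a+a')$. Since $D_j(w_j,w_j')\le w_j+w_j'$,
$$\mathbb E\int D_j(w_j,w_j')\le3\|e_j\|_1+8N^{-2}. \tag{22}$$

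The set $\{z_j>0\}$ is nonrandom, and $h>\sigma_j^2$ on it. There, $\sigma_j\sqrt{h+y}\le\sigma_j\sqrt h+y/2$ for $y\ge0$. Both $a+z_j$ and $a'$ are at most $h+e_j$. By Jensen's inequality, the expected integral of the second term in (20) is at most
$$\|e_j\|_1+2\sum_{k\ge j}\int_{\{\psi_k>0\}}\sigma_j\sqrt h\le\|e_j\|_1+2\sum_{k\ge j}2^{(j-k)/2}V_k . \tag{23}$$

Sum (22) and (23) over $j$, and use (21) and $J\le N$. Together with (18), (19) and $\|z_0-h\|_1\le\sum_kV_k$, this proves (17). ∎

*Proof of Corollary 1.* Here $t_J=2^{-N/d}$. For part 1, use (8) with one component and a fixed time $\tau$. The integral tends to zero by dominated convergence. Then let $\tau\downarrow0$.

For part 2, we may assume that $N$ is large. Let $(\chi_l)_{l\ge0}$ be a smooth dyadic partition of unity, with $\chi_l$ supported where $1+|x|\asymp2^l$. Then
$$\|\chi_l\varphi_i\|_1\le C2^{-l\gamma},\qquad\|\nabla^2(\chi_l\varphi_i)\|_1\le C2^{-l(2+\gamma)} .$$
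Split $f$ into the corresponding weighted, translated and rescaled pieces. Put $\tau=\varepsilon^{2/(d+4)}$, and give piece $(i,l)$ the time $\tau_{il}=\varsigma_i^22^{l(2+\gamma/2)}\tau$. This is at least $t_J$.

The bias term of this piece in (8) is at most $C\tau2^{-l\gamma/2}$. Its support has volume at most $C\varsigma_i^d2^{ld}$. By the Cauchy–Schwarz inequality and $\int f=1$, its integral term is at most
$$C\bigl(\varepsilon\,\tau_{il}^{-d/2}\varsigma_i^d2^{ld}\bigr)^{1/2}=C\tau2^{-l\gamma d/8}.$$
These bounds sum to at most $Cn\tau$.

If $\tau_{il}>t_0$, use the time $t_0$ instead, and bound the two terms by three times the mass of the piece. Such pieces satisfy $2^{l(2+\gamma/2)}>2^{N/(2d)}$, so their total mass is exponentially small in $N$. ∎
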